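# PERMANENT STAGNATION OF RESTARTED GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a long but finite plateau of full GMRES is a permanent barrier for the restarted method GMRES($m$). Let the $n\times n$ matrix $A$ have condition number at most $\kappa$, let $T=m(\kappa^2+\kappa^4+\cdots+\kappa^{2m})$, and assume exact arithmetic. If the relative residual $\rho_N$ after $N$ steps of full GMRES is at least $3e^{-N/(800T)}$, then GMRES($m$) with the same right-hand side never gets below $\rho_N-e^{-N/(11m)}$, however many cycles are run. Hence, whenever GMRES($m$) converges, full GMRES converges at a linear rate independent of the dimension. For $\kappa=1$ and for $\kappa\ge3$, the length $T$ is optimal up to an absolute constant for every $m$. We deduce that, for fixed $m$ and $\kappa$, a single right-hand side that stagnates for $N$ steps forces GMRES($m$) to fail for all but a fraction $O(n^{3/2}e^{-cN})$ of the right-hand sides. Finally, with no restriction on conditioning, if a normal matrix stagnates for $2m$ steps, then for every matrix with the same eigenvalues GMRES($m$) fails on an open set of complex right-hand sides.

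**Key words.** Iterative methods, GMRES, restarting, stagnation, residual polynomials.

## 1. Introduction

The GMRES method [15] for a linear system $Ax=b$ of order $n$ is usually restarted every $m$ steps to limit its cost. The full method may spend many steps on a plateau, but it must leave the plateau by step $n$. The restarted method, GMRES($m$), has no such guarantee. Its residual may fall for a while and then level off for good.

Zavorin, O'Leary, and Elman [21] characterized the right-hand sides for which GMRES makes no progress in its first steps. One of their aims was to explain, eventually, the failures of the restarted method. Two obstacles stand in the way. First, stagnation of full GMRES lasts a finite time, whereas failure of GMRES($m$) concerns infinitely many cycles. It is clear that $k$ cycles can do no better than $km$ steps of full GMRES, but this says nothing once $km\ge n$. Second, the stagnating right-hand sides form a null set in $\mathbb C^n$, so it is not clear that they have any bearing on a typical problem.

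In this paper we overcome both obstacles. Our main result is that *infinitely many cycles of GMRES($m$) are worth only boundedly many steps of full GMRES*. Let $\|b\|=1$, let $\rho_N$ be the residual norm of full GMRES at step $N$, and let $r_k$ be the residual of GMRES($m$) after $k$ cycles. If $A$ has condition number at most $\kappa$, then for every $N$

$$\rho_N\ \le\ \lim_{k\to\infty}\|r_k\|+3e^{-N/(800T)},\qquad T=m(\kappa^2+\kappa^4+\cdots+\kappa^{2m}). \tag{1.1}$$

The dimension, the eigenvalues, and the eigenvectors do not appear. We have not optimized the numerical constants. The exponential growth of $T$ with $m$, however, cannot be avoided.

Most convergence results for GMRES($m$) give conditions under which every right-hand side makes progress in one cycle [5, 7, 17]. Exact stagnation is studied in [11, 21], and Embree [6] exhibited the intricate dependence of the restarted method on $b$ in small examples. For normal matrices, the convergence from cycle to cycle is sublinear [19], and the limiting residual directions are analyzed in [3]. For general matrices, the residual norms of roughly the first $n$ restarted steps can be prescribed almost freely [4, 18, 20]. Those constructions do not control the condition number, and (1.1) is a constraint that appears once it is controlled. We know of no earlier result that bounds the limiting residual of GMRES($m$) from below by a finite part of the full GMRES history, except in the trivial case that the first cycle makes no progress.

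The reason for (1.1) is the following. During a plateau, the product of any number of restart polynomials stays bounded on a disk of radius slightly larger than $\|A\|$. It is therefore close to a polynomial of fixed degree, which full GMRES has already considered. Section 2 develops the required estimates, and Section 3 proves the main theorem, in a form that also applies to many ill-conditioned matrices. In Section 4 we show that $T$ is the correct length for $\kappa=1$ and for $\kappa\ge3$. In Section 5 we pass from one stagnating right-hand side to most right-hand sides, and we give conditions on the eigenvalues that force failure.

## 2. The Residual Polynomials

We use the following conventions.

1. The matrix $A\in\mathbb C^{n\times n}$ is nonsingular. It need not be diagonalizable. Vector norms are Euclidean, and $\kappa(A)=\|A\|\,\|A^{-1}\|$.
2. Arithmetic is exact, the initial guess is zero, and $\|b\|=1$.
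3. $\mathcal P_d$ is the space of polynomials of degree at most $d$, and $\mathcal P_d^1$ is the subset with $f(0)=1$. The Krylov subspace is $\mathcal K_d(A,x)=\{f(A)x: f\in\mathcal P_{d-1}\}$. The residual norm of full GMRES is
$$\rho_N=\rho_N(A,b)=\min_{f\in\mathcal P_N^1}\|f(A)b\|.$$
As in [21], $b$ *stagnates for $N$ steps* if $\rho_N=1$, or equivalently if $b^HA^jb=0$ for $1\le j\le N$. A matrix stagnates for $N$ steps if some $b$ does.
4. The residuals of GMRES($m$) are $r_0=b$ and $r_k=p_k(A)r_{k-1}$, where $p_k\in\mathcal P_m^1$ minimizes $\|r_k\|$. We write $P_k=p_1\cdots p_k$, so that $r_k=P_k(A)b$. The *stagnation level* is
$$s_m=s_m(A,b)=\lim_{k\to\infty}\|r_k\|.$$
GMRES($m$) converges if and only if $s_m=0$.

Multiplying $A$ by a nonzero scalar changes none of the residuals.

For a function $F$ on the unit circle, let $\langle F\rangle$ be its mean value, and let $M(F)=\exp\langle\log|F|\rangle$. Then $M$ is multiplicative and $M(F)\le\langle|F|^2\rangle^{1/2}$. By Jensen's formula, a polynomial satisfies $M(f)\ge|f(0)|$, with equality if $f$ has no zeros in the unit disk.

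For a power series $f=\sum f_jz^j$ and $R\ge1$, let $\|f\|_R=\sum|f_j|R^j$. This norm is submultiplicative. It bounds $|f|$ on the unit circle, and it bounds $\|f(A)\|$ when $\|A\|\le R$. Since $\|z-a\|_R\le(1+R)\max(1,|a|)=(1+R)M(z-a)$, factoring $f$ gives a form of Mahler's inequality [10]:

$$\|f\|_R\le(1+R)^mM(f),\qquad f\in\mathcal P_m. \tag{2.1}$$

Our basic tool is the following lemma. We will apply it both to full GMRES and to each restart cycle.

**Lemma 2.1.** *Suppose that $\|Av\|\ge\|v\|$ for all $v\in\mathcal K_d(A,x)$. Let $r=p(A)x$, with $p\in\mathcal P_d^1$, be the residual after $d$ steps of GMRES started from $x$, and suppose that $r\ne0$. Then $p$ has no zeros in the closed unit disk, and*

$$\|r\|^2\,\langle|f/p|^2\rangle\le\|f(A)x\|^2\qquad\text{for all } f\in\mathcal P_d. \tag{2.2}$$

*Proof.* Define $g_0=f$ and $g_{i+1}=(g_i-g_i(0)p)/z\in\mathcal P_{d-1}$. Then $g_i/p=g_i(0)+zg_{i+1}/p$, so the numbers $g_i(0)$ are the Taylor coefficients of $f/p$. In the identity
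$$g_i(A)x=g_i(0)\,r+A\,g_{i+1}(A)x$$
the two terms on the right are orthogonal, because $r\perp A\mathcal K_d(A,x)$. Hence
$$\|g_i(A)x\|^2\ge|g_i(0)|^2\|r\|^2+\|g_{i+1}(A)x\|^2 .$$
Summing over $i$ gives $\|r\|^2\sum_i|g_i(0)|^2\le\|f(A)x\|^2$. Taking $f=1$, we see that the rational function $1/p$ has square-summable Taylor coefficients, so it has no pole in the closed unit disk. Parseval's identity now gives (2.2). □

For unitary $A$, (2.2) is an equality, the Bernstein–Szegő approximation [16]. The assertion about the zeros is a known property of harmonic Ritz values; compare [9].

Taking $f=1$ in (2.2) shows that a cycle which reduces the residual by the factor $e^{-\delta}$ has $\langle|p|^{-2}\rangle\le e^{2\delta}$. For small $\delta$, this only makes $p-1$ of order $\sqrt\delta$. The sum of the $\delta$'s over all cycles is finite when $s_m>0$, but we have no control of the sum of their square roots. We therefore remove an exponential factor from $p$, as in a Weierstrass product, and show that what remains differs from $1$ by $O(\delta)$.

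For the rest of this section, fix $R\ge1$ and put $G=R^2+R^4+\cdots+R^{2m}$. Note that $mR\le R+\cdots+R^m\le G$.

**Lemma 2.2.** *Let $p\in\mathcal P_m^1$ have no zeros in the closed unit disk, and let $\langle|p|^{-2}\rangle\le e^{2\delta}$. Let $\ell=\sum_{j=1}^m\ell_jz^j$ be the Taylor polynomial of degree $m$ of $\log p$. Then*
$$\log\|pe^{-\ell}\|_R\le24\,G\,\delta .$$

*Proof.* Put $t=\|\ell\|_R$. The Taylor series of $e^\ell$ agrees with $p$ through degree $m$. Thus $e^\ell-p$ consists of the terms of $e^\ell-1-\ell$ of degree greater than $m$, and $\|e^\ell-p\|_R\le e^t-1-t$. Therefore
$$\|pe^{-\ell}\|_R=\|1-e^{-\ell}(e^\ell-p)\|_R\le1+e^t(e^t-1-t).$$
The right side is always at most $e^{2t}$. For $t\le1$ it is at most $1+e(e-2)t^2\le e^{2t^2}$. Hence

$$\log\|pe^{-\ell}\|_R\le2\min(t,t^2). \tag{2.3}$$

We estimate $t$ in two cases. In both we use the fact that if $F$ is analytic on the closed unit disk and $j\ge1$, then its $j$th Taylor coefficient is $\langle 2\,\mathrm{Re}(F)\,\bar z^j\rangle$.

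*Case I: $e^{2\delta}\le2$.* Let $g=1/p-1=\sum_{j\ge1}g_jz^j$ and $\tau^2=\langle|g|^2\rangle$. Then
$$\tau^2=\langle|p|^{-2}\rangle-1\le e^{2\delta}-1\le 2\delta/\log 2\le3\delta .$$
On the unit circle, the function $\psi=|1+g|^2-1-\log|1+g|^2$ is nonnegative and has mean $\tau^2$. Moreover,
$$2\,\mathrm{Re}(g+\log p)=\psi-|g|^2 .$$
It follows that $|g_j+\ell_j|\le2\tau^2$ for $1\le j\le m$. With $a=\tau\sqrt G$, the Cauchy–Schwarz inequality gives $t\le a+2a^2$. If $a\le\frac12$ then $t^2\le4a^2$, and if $a>\frac12$ then $t\le4a^2$. So the right side of (2.3) is at most $8a^2\le24G\delta$.

*Case II: $e^{2\delta}>2$.* Since $\log|p|$ has mean zero,
$$|\ell_j|\le\big\langle\big|\log|p|^2\big|\big\rangle=2\langle\log^+|p|^{-2}\rangle\le2\langle\log(1+|p|^{-2})\rangle\le2\log(1+e^{2\delta})\le8\delta .$$
So $t\le8G\delta$, and the right side of (2.3) is at most $16G\delta$. □

In a product, the removed factors combine into the exponential of a single polynomial of degree $m$. Its coefficients can be recovered from the product itself, so the following bound does not depend on the number of factors.

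**Corollary 2.3.** *Let $P=p_1\cdots p_k$, where each $p_i$ satisfies the hypotheses of Lemma 2.2 with $\delta=\delta_i$. Then*

$$\log\|P\|_R\le4G\,\langle\log^+|P|\rangle+24G\,(\delta_1+\cdots+\delta_k). \tag{2.4}$$

*Proof.* Let $Q$ be the Taylor polynomial of degree $m$ of $\log P$. It is the sum of the polynomials $\ell$ belonging to the factors, so Lemma 2.2 gives $\log\|Pe^{-Q}\|_R\le24G\sum\delta_i$. Since $\log|P|$ has mean zero, each coefficient of $Q$ is bounded by $2\langle|\log|P||\rangle=4\langle\log^+|P|\rangle$. Thus $\log\|e^Q\|_R\le\|Q\|_R\le4G\langle\log^+|P|\rangle$. □

## 3. Finite Plateaus and Permanent Stagnation

The smallest singular value of $A$ matters only through the Krylov subspace. Let

$$\sigma_N=\min\{\|Av\|: v\in\mathcal K_N(A,b),\ \|v\|=1\},\qquad \kappa_N=\|A\|/\sigma_N .$$

Then $\sigma_N$ is the smallest singular value of the $(N+1)\times N$ Hessenberg matrix computed by GMRES, and $1\le\kappa_N\le\kappa(A)$. As in (1.1), we write

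$$T=T(m,\kappa)=m(\kappa^2+\kappa^4+\cdots+\kappa^{2m}).$$

**Theorem 3.1.** *Let $m,N\ge1$, $\kappa\ge\kappa_N$, and $T=T(m,\kappa)$. If full GMRES satisfies*

$$\rho_N\ge3e^{-N/(800T)}, \tag{3.1}$$

*then the residuals of GMRES($m$) satisfy*

$$\|r_k\|\ \ge\ \rho_N-e^{-N/(11m)}\ \ge\ \tfrac23\rho_N\qquad\text{for all }k\ge0. \tag{3.2}$$

*Proof.* Let $\beta=2^{1/m}$, and scale $A$ so that $\sigma_N=\beta$. Put $R=\beta^2\kappa$, so that $\|A\|\le R/\beta$. The number $G$ of Section 2 then satisfies $m\le G\le16T/m$. Write
$$\rho=\rho_N,\qquad L=\log(3/\rho)>1,\qquad \eta=e^{-N/(11m)},\qquad\theta=\frac1{3m}.$$
Hypothesis (3.1) gives $GL\le N/(50m)$. In particular, $N>m$ and $\eta\le e^{-4GL}$. Since $e^{-L}=\rho/3$ and $e^{-G}\le1/m$, this implies

$$\eta\le\rho/3,\qquad e^G\eta\le\theta\rho. \tag{3.3}$$

Also, (2.1) gives $\|f\|_R\le e^GM(f)$ for $f\in\mathcal P_m$. We make two observations before starting an induction.

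*First*, apply Lemma 2.1 to $N$ steps of full GMRES, and call the residual polynomial $q$. Then $M(q)=1$. For $f\in\mathcal P_N$, we have $M(f)=M(f/q)\le\langle|f/q|^2\rangle^{1/2}$. Similarly, $M(1+|f|)\le\langle|1/q|^2\rangle^{1/2}+\langle|f/q|^2\rangle^{1/2}$. Therefore

$$\rho\,M(f)\le\|f(A)b\|,\qquad \rho\,M(1+|f|)\le1+\|f(A)b\|,\qquad f\in\mathcal P_N. \tag{3.4}$$

*Second*, for a polynomial $P$ let $\tilde P$ be its truncation to degree $N-m$. If $\log\|P\|_R\le29GL$, then

$$\|P-\tilde P\|_{R/\beta}\le\beta^{-(N-m)}e^{29GL}\le2^{-N/m}e^{30GL}\le e^{-(\log2-0.6)N/m}\le\eta. \tag{3.5}$$

In that case $\|P(A)-\tilde P(A)\|\le\eta$, and $|P-\tilde P|\le\eta$ on the unit circle.

We now prove the following two statements by induction on $k$.

(a) For $1\le i\le k$, the residual $r_i$ is nonzero, $p_i$ has no zeros in the closed unit disk, and $\langle|p_i|^{-2}\rangle\le\|r_{i-1}\|^2/\|r_i\|^2$.

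(b) $\log\|P_k\|_R\le28GL$.

Both hold for $k=0$, where $P_0=1$. Assume that they hold for $k$.

To prove (a) for $k+1$, let $\tilde r=\tilde P_k(A)b$. By (b) and (3.5), $\|r_k-\tilde r\|\le\eta$. For $f\in\mathcal P_m$ we have $f\tilde P_k\in\mathcal P_N$ and $M(\tilde P_k)\ge|\tilde P_k(0)|=1$. So (3.4) gives $\|f(A)\tilde r\|\ge\rho M(f)$, and by (3.3),
$$\|f(A)(r_k-\tilde r)\|\le e^GM(f)\,\eta\le\theta\,\|f(A)\tilde r\|.$$
Thus $f(A)r_k\ne0$ whenever $f\neq0$, and in particular $r_{k+1}\ne0$. If $f\in\mathcal P_{m-1}$, then $f(A)\tilde r\in\mathcal K_N(A,b)$. Applying the last display to $zf$ and to $f$, we obtain
$$\|Af(A)r_k\|\ge(1-\theta)\|Af(A)\tilde r\|\ge(1-\theta)\beta\|f(A)\tilde r\|\ge\beta\,\frac{1-\theta}{1+\theta}\,\|f(A)r_k\|.$$
The function $\log\frac{1+t}{1-t}$ is convex on $[0,\frac13]$, with values $0$ and $\log2$ at the endpoints. Hence $(1+\theta)/(1-\theta)\le\beta$. So $\|Av\|\ge\|v\|$ on $\mathcal K_m(A,r_k)$, and Lemma 2.1 gives (a) for $k+1$.

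To prove (b) for $k+1$, note that $M(p_{k+1})=1$, so $\|p_{k+1}\|_R\le e^G$. This gives the weaker bound $\log\|P_{k+1}\|_R\le29GL$, which is enough for (3.5). Since $\tilde P_{k+1}\in\mathcal P_N^1$, we conclude that

$$\|r_{k+1}\|\ge\|\tilde P_{k+1}(A)b\|-\eta\ge\rho-\eta, \tag{3.6}$$

and also that $\|\tilde P_{k+1}(A)b\|\le\|r_{k+1}\|+\eta\le2$. On the unit circle, $\max(1,|P_{k+1}|)\le1+|\tilde P_{k+1}|$. The second inequality in (3.4) therefore gives
$$\langle\log^+|P_{k+1}|\rangle\le\log(3/\rho)=L .$$
By (a), Corollary 2.3 applies with $\delta_i=\log(\|r_{i-1}\|/\|r_i\|)$. By (3.6) and (3.3),
$$\delta_1+\cdots+\delta_{k+1}=\log(1/\|r_{k+1}\|)\le L.$$
Hence (2.4) gives $\log\|P_{k+1}\|_R\le4GL+24GL$, which is (b).

This completes the induction, and (3.2) follows from (3.6) and (3.3). □

**Corollary 3.2.** *Let $\kappa\ge\kappa(A)$ and $T=T(m,\kappa)$. For every $b$ and every $N\ge1$,*
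$$\rho_N(A,b)\le s_m(A,b)+3e^{-N/(800T)} .$$
*In particular, if GMRES($m$) converges for $b$, then full GMRES reaches any tolerance $\varepsilon\in(0,1)$ for $b$ within $\lceil800\,T\log(3/\varepsilon)\rceil$ steps.*

*Proof.* If (3.1) fails there is nothing to prove. Otherwise use (3.2) and $T\ge m$. □

Nothing is assumed here about how fast GMRES($m$) converges, or about its behavior for other right-hand sides. The proof of Theorem 3.1 also applies without change if the cycle lengths vary, provided that none exceeds $m$.

### 3.1. Ill-Conditioned Matrices

Condition (3.1) can be checked from $N$ Arnoldi steps and an upper bound for $\|A\|$. It is thus a finite certificate of nonconvergence, and it can hold when $A$ is nearly singular.

*Example.* Let $A=\lambda I+X$, where $|\lambda|<1$ is fixed and $X$ has independent real normal entries of mean $0$ and variance $1/n$. Let $b$ be a real unit vector independent of $X$. The condition number of $A$ is unbounded as $n\to\infty$, but $\|X\|\to2$ in probability [8].

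By orthogonal invariance, the Arnoldi matrix of $X$ has normal entries of variance $1/n$ on and above the diagonal. Its $j$th subdiagonal entry is distributed as $\chi_{n-j}/\sqrt n$. For fixed $N$, the Hessenberg matrix of $A$ therefore tends in probability to the bidiagonal matrix with diagonal $\lambda$ and subdiagonal $1$. For this limit,
$$\sigma_N\ge1-|\lambda|,\qquad\rho_N=(1+|\lambda|^2+\cdots+|\lambda|^{2N})^{-1/2}\ge\sqrt{1-|\lambda|^2}.$$
Apply Theorem 3.1 with $\kappa=4/(1-|\lambda|)$ and a large fixed $N$. We find that, for every fixed $m$ and $\varepsilon>0$,
$$\mathrm{Prob}\left\{s_m\ge\sqrt{1-|\lambda|^2}-\varepsilon\right\}\to1\qquad(n\to\infty).$$

## 4. How Long Must the Plateau Be?

We now show that $T$ cannot be replaced by a quantity of smaller order.

**Theorem 4.1.** *Let $\kappa=1$ or $\kappa\ge3$, let $m,N\ge1$, and let $T=T(m,\kappa)$. There are a matrix $A$ with $\kappa(A)\le\kappa$ and a right-hand side $b$ such that GMRES($m$) converges, although*
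$$\rho_N\ge\tfrac16e^{-3N/T}.$$

For these $\kappa$, consider all problems with $\kappa(A)\le\kappa$ that GMRES($m$) solves. The largest number of steps that full GMRES can need to reach a tolerance $\varepsilon<\frac16$ then lies between $\frac13T\log\frac1{6\varepsilon}$ and $\lceil800\,T\log\frac3\varepsilon\rceil$.

The two ranges of $\kappa$ require different constructions, given in Lemmas 4.2 and 4.3.

### 4.1. General Matrices

**Lemma 4.2.** *Let $\kappa^m>2$, $\gamma=(1-4\kappa^{-2m})^{1/2}$, and $N\ge0$. There are $A$ and $b$ with $\kappa(A)\le\kappa$ such that GMRES($m$) has $\|r_k\|=\gamma^k$ for all $k$, while $\rho_N\ge\frac16\gamma^{N/m}$.*

*Proof.* We begin with $m=1$. Put $h=1-\gamma^2=4/\kappa^2$. Let $Z$ be the set of $n$th roots of unity, with $n$ even and large. Define
$$\omega_0(\zeta)=\frac{h^2}{n\,|1-\gamma^2\zeta^2|^2},\qquad c=\sum_{\zeta\in Z}\omega_0(\zeta)\,\frac{\zeta-\gamma}{|1-\gamma\zeta|}.$$
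The number $c$ is real, by symmetry under conjugation. As $n\to\infty$, the sum of $\omega_0$ over $Z$ tends to $h^2/(1-\gamma^4)<h$. Since $|\zeta-\gamma|=|1-\gamma\zeta|$, we may assume that $|c|\le\sum\omega_0\le h$.

Let $\omega$ be obtained from $\omega_0$ by adding $2h-c$ at $\zeta=1$ and $2h$ at $\zeta=-1$. Put $\nu(\zeta)=\omega(\zeta)/|1-\gamma\zeta|>0$. Then

$$\sum_{\zeta\in Z}(\zeta-\gamma)\nu(\zeta)=0,\qquad\sum_{\zeta\in Z}\nu(\zeta)\le\frac{4h}{1-\gamma}+\frac{2h}{1+\gamma}\le8. \tag{4.1}$$

Identify $\mathbb C^n$ isometrically with $L^2(Z,\nu)$. Let $b$ be the positive constant function of norm $1$, and define
$$(Af)(\zeta)=(1-\gamma\zeta)f(-\zeta).$$
The squared singular values of $A$ are
$$|1-\gamma\zeta|^2\frac{\nu(\zeta)}{\nu(-\zeta)}=|1-\gamma^2\zeta^2|\,\frac{\omega(\zeta)}{\omega(-\zeta)},\qquad\zeta\in Z .$$
They lie in $[h,2]$ for $\zeta\ne\pm1$, and in $[h/2,2h]$ for $\zeta=\pm1$. Thus $\kappa(A)^2\le4/h=\kappa^2$.

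The residuals of GMRES(1) are $r_k=(\gamma\zeta)^kb$. Indeed, if $r_k$ has this form, then $Ar_k=(-1)^k(1-\gamma\zeta)r_k$. Hence $\gamma\zeta r_k=r_k-(-1)^kAr_k$, and this vector is orthogonal to $Ar_k$ by the first relation in (4.1). In particular, $\|r_k\|=\gamma^k$.

The residual of full GMRES at step $N$ has the form $g(\zeta)b$, where $g\in\mathcal P_N$ and $g(1/\gamma)=1$. Let $F(z)=h(1-\gamma z)^{-1/2}(1-\gamma^2z^2)^{-1}$, so that $\nu\ge|F|^2/n$ on $Z$. The polynomial $g^*(z)=z^N\overline{g(1/\bar z)}$ has the same modulus as $g$ on the unit circle, and $g^*(\gamma)=\gamma^N$. The Cauchy–Schwarz inequality for the Taylor series of $g^*F$ gives
$$\langle|gF|^2\rangle\ge(1-\gamma^2)\,|g^*(\gamma)F(\gamma)|^2=\frac{\gamma^{2N}}{(1+\gamma^2)^2}>\frac{\gamma^{2N}}4 .$$
On the finite-dimensional space $\mathcal P_N$, the quadratic forms $\frac1n\sum_Z|gF|^2$ converge to the positive definite form $\langle|gF|^2\rangle$. For large $n$ we therefore have $\sum_Z|g|^2\nu\ge\gamma^{2N}/4$ for every such $g$. By the second relation in (4.1), $\rho_N^2\ge\gamma^{2N}/32$. This settles the case $m=1$.

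For general $m$, let $(B,b')$ be the problem just constructed, with $\kappa^m$ in place of $\kappa$ and $\lfloor N/m\rfloor$ in place of $N$. Write the polar decomposition as $B=US^m$, with $U$ unitary and $S$ positive definite. Define
$$A(x_1,\dots,x_m)=(USx_m,\,Sx_1,\,\dots,\,Sx_{m-1}),\qquad b=(b',0,\dots,0).$$
Then $\kappa(A)=\kappa(S)\le\kappa$. The vector $A^j(x,0,\dots,0)$ equals $(B^{j/m}x,0,\dots,0)$ if $m$ divides $j$. Otherwise its first block is zero, so it cannot help to reduce the residual. Thus GMRES($m$) for $(A,b)$ is GMRES(1) for $(B,b')$, and $\rho_N(A,b)=\rho_{\lfloor N/m\rfloor}(B,b')$. □

For $\kappa\ge3$ we have $4\kappa^{-2m}\le\frac49$ and $T\le\frac98m\kappa^{2m}$. Since $-\log(1-t)\le\frac43t$ on $[0,\frac49]$, it follows that $\gamma^{N/m}\ge e^{-3N/T}$. This proves Theorem 4.1 for $\kappa\ge3$.

### 4.2. Unitary Matrices

For a nonempty compact set $\Omega\subset\mathbb C$, let
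$$E_d(\Omega)=\min_{f\in\mathcal P_d^1}\ \max_{z\in\Omega}|f(z)|,$$
and let $f_*$ attain the minimum. We use the characterization of best approximations in [14]. There are $J\le2d+1$ points $z_i\in\Omega$ with $|f_*(z_i)|=E_d(\Omega)$, and positive weights $\mu_i$ with sum $1$, such that $\sum\mu_i\overline{f_*(z_i)}g(z_i)=0$ whenever $g\in\mathcal P_d$ and $g(0)=0$. Taking $g=f-f_*$ gives

$$\sum_{i=1}^J\mu_i|f(z_i)|\ge E_d(\Omega)\qquad\text{for all }f\in\mathcal P_d^1. \tag{4.2}$$

**Lemma 4.3.** *For $m,N\ge1$ there is a unitary matrix $A$ such that GMRES($m$) converges for every right-hand side, while $\rho_N\ge e^{-3N/m^2}$ for some right-hand side.*

*Proof.* Let $\alpha=2\sqrt3/(m+1)$ and $\Omega=\{e^{i\phi}:\alpha\le|\phi|\le\pi\}$. This arc has logarithmic capacity $\cos(\alpha/2)$, so every monic polynomial of degree $N$ has maximum modulus at least $\cos^N(\alpha/2)$ on it [13]. For $f\in\mathcal P_N^1$, the polynomial $z^N\overline{f(1/\bar z)}$ is monic and has the same modulus as $f$ on $\Omega$. Since $\cos t\ge e^{-t^2}$ on $[0,1]$, we obtain $E_N(\Omega)\ge e^{-3N/m^2}$. With the points and weights of (4.2) for $d=N$, put $A=\mathrm{diag}(z_i)$ and $b_i=\sqrt{\mu_i}$. Then $\rho_N\ge E_N(\Omega)$.

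Suppose that some unit vector $x$ stagnates for $m$ steps. Then $\sum|x_i|^2t(z_i)=\langle t\rangle$ for every trigonometric polynomial $t$ of degree at most $m$. Take
$$t(z)=(\mathrm{Re}\,z-\cos\alpha)\left|\frac{z^{m+1}+1}{(z-\xi)(z-\bar\xi)}\right|^2,\qquad\xi=e^{i\pi/(m+1)} .$$
Its mean equals its average over the zeros of $z^{m+1}+1$. Only $\xi$ and $\bar\xi$ contribute, and their contributions are positive because $\pi/(m+1)<\alpha<\pi$. But $t\le0$ on $\Omega$, a contradiction.

So $\rho_m(A,x)<1$ on the unit sphere. This function is upper semicontinuous, so its maximum is less than $1$, and GMRES($m$) always converges. □

Since $T(m,1)=m^2$, the proof of Theorem 4.1 is complete. The quadratic cost of a narrow angular gap in the spectrum, on which Lemma 4.3 relies, also appears in the complexity bounds of [2].

## 5. Stagnation for Typical Right-Hand Sides

In Sections 5.1 and 5.2, $b$ is uniformly distributed on the unit sphere of either $\mathbb C^n$ or $\mathbb R^n$. We take $\kappa=\kappa(A)$ and $T=T(m,\kappa)$.

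A coordinate of a random unit vector in $\mathbb R^d$ has modulus at most $t$ with probability at most $t\sqrt d$. Separating real and imaginary parts, we find that in both cases

$$\mathrm{Prob}\{|w^Hb|\le t\}\le t\sqrt{2n}\qquad\text{for every unit vector }w\in\mathbb C^n. \tag{5.1}$$

### 5.1. One Stagnating Right-Hand Side

A solution of the stagnation system of [21] is a single exceptional vector. The next theorem shows that, if it stagnates long enough, it decides the fate of the restarted method for nearly all vectors.

**Theorem 5.1.** *Suppose that $\|f(A)\|\ge\frac12$ for all $f\in\mathcal P_N^1$. This holds in particular if some right-hand side stagnates for $N$ steps. Then*
$$\mathrm{Prob}\{s_m(A,b)<\varepsilon\}\le15\,n^{3/2}\sqrt\varepsilon\qquad\text{whenever}\quad\varepsilon\ge\exp\left(-\frac{N}{4\cdot10^6\,T^2\log(4\kappa)}\right).$$

*Proof.* We may assume that $\varepsilon\le\frac12$. Scale $A$ so that $\|A^{-1}\|=1$ and $\|A\|=\kappa$. Put
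$$L=\log(1/\varepsilon),\qquad d=\lceil800TL\rceil\le802TL,\qquad\eta=\varepsilon(4\kappa)^{-d}.$$
Let $\Omega=\{z:\sigma_{\min}(A-zI)\le\eta\}$. This set lies in the disk $|z|\le\kappa+1\le2\kappa$.

We first show that $E_d(\Omega)\ge\sqrt\varepsilon$, using a variant of the pseudospectral bound of [12]. In a grid of closed squares of side $\eta/3$, take those squares that meet the set where $\sigma_{\min}(A-zI)\le\eta/2$. Their union lies in $\Omega$ and contains the spectrum in its interior. On its boundary the resolvent has norm at most $2/\eta$. There are at most $36\pi\kappa^2/\eta^2$ squares, so the boundary has length at most $48\pi\kappa^2/\eta$. Cauchy's formula gives
$$\|F(A)\|\le48\kappa^2\eta^{-2}\max_\Omega|F|$$
for every polynomial $F$.

Apply this to $F=f_*^{\,j}$, where $f_*$ attains $E_d(\Omega)$ and $j=\lfloor N/d\rfloor$. We obtain
$$E_d(\Omega)^j\ge\frac{\eta^2}{96\kappa^2}\ge e^{-2L}(4\kappa)^{-2d-4}\ge(4\kappa)^{-3d}.$$
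The hypothesis on $\varepsilon$ says that $N\ge4\cdot10^6\,T^2L\log(4\kappa)$. Hence
$$j\ge4987\,T\log(4\kappa)-1\ge\frac{6d\log(4\kappa)}{L},$$
and so $E_d(\Omega)\ge e^{-L/2}=\sqrt\varepsilon$.

Let $z_1,\dots,z_J$ be the points in (4.2). The Cayley–Hamilton theorem gives $N<n$, and $d\le N$, so $J\le2n$. Choose unit vectors $w_i$ with $\|w_i^H(A-z_iI)\|\le\eta$. These choices do not depend on $b$.

Now suppose that $s_m(A,b)<\varepsilon$. By Corollary 3.2, $\rho_d<4\varepsilon$. The corresponding residual polynomial can be written as $f(z)=\prod_{l=1}^d(1-a_lz)$ with all $|a_l|\le1$. If $\rho_d>0$, this follows from Lemma 2.1. If $\rho_d=0$, take the normalized minimal polynomial of $b$, whose zeros are eigenvalues. Replacing $A$ by $z_i$ in one factor at a time gives
$$\|w_i^H(f(A)-f(z_i)I)\|\le\eta\,d\,(\kappa+2)^{d-1}\le\eta(\kappa+3)^d\le\varepsilon .$$
Thus $|f(z_i)|\,|w_i^Hb|\le5\varepsilon$ for every $i$. By (4.2), some $i$ has $|f(z_i)|\ge\sqrt\varepsilon$, and for this $i$ we have $|w_i^Hb|\le5\sqrt\varepsilon$. By (5.1), the probability that such an $i$ exists is at most $2n\cdot5\sqrt\varepsilon\cdot\sqrt{2n}\le15n^{3/2}\sqrt\varepsilon$. □

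For fixed $m$ and $\kappa$, stagnation of one right-hand side for a sufficiently large multiple of $\log n$ steps therefore makes GMRES($m$) fail with high probability. Complete stagnation, $N=n-1$, makes the probability of convergence exponentially small in $n$.

### 5.2. Stagnating Spectra

Let $\Lambda$ be the spectrum of $A$. When the stagnation is already visible in $\Lambda$, we get a better bound.

**Theorem 5.2.** *Suppose that $E_N(\Lambda)\ge\frac12$. This holds in particular if a normal matrix with spectrum $\Lambda$ stagnates for $N$ steps. Then*
$$\mathrm{Prob}\{s_m(A,b)<\varepsilon\}\le9\,n^{3/2}\varepsilon\qquad\text{whenever}\quad\varepsilon\ge e^{-N/(800T)} .$$

*Proof.* Choose a unit left eigenvector $w_j$ for each $\lambda_j\in\Lambda$. By (5.1), except with probability $9n^{3/2}\varepsilon$, we have $|w_j^Hb|\ge6\varepsilon$ for all $j$. Since $\|f(A)b\|\ge|f(\lambda_j)|\,|w_j^Hb|$, it then follows that $\rho_N\ge3\varepsilon$. Theorem 3.1 gives $s_m\ge2\varepsilon$. □

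*Example.* The completely stagnating unitary matrices are those with $n$ equally spaced eigenvalues [21]. For them $N=n-1$ and $T=m^2$. If $m\le\frac1{40}\sqrt{n/\log n}$, then the probability that GMRES($m$) converges tends to zero as $n\to\infty$.

### 5.3. Does Normal Stagnation Imply Restarted Stagnation?

The preceding results involve the condition number of $A$. Without it, we can still prove failure on an open set. It was asked in [21] whether stagnation of a normal matrix passes to all matrices with the same eigenvalues. We answer the corresponding question for the restarted method.

The maximization at the start of the proof is a known device for scaling positive definite matrices; compare [1]. Weighted sums of logarithms, with a similar cancellation, are used for restarted conjugate gradients in [3].

**Theorem 5.3.** *Suppose that a normal matrix with spectrum $\Lambda$ stagnates for $2m$ steps. Then for every nonsingular $A$ with spectrum $\Lambda$, there is a nonempty open subset of the unit sphere of $\mathbb C^n$ on which $s_m(A,b)>0$.*

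*Proof.* The spectral weights of the stagnating vector give distinct $\lambda_1,\dots,\lambda_J\in\Lambda$ and numbers $u_j>0$ such that

$$\sum_ju_jf(\lambda_j)=f(0)\qquad\text{for all }f\in\mathcal P_{2m}. \tag{5.2}$$

Necessarily $J>2m$, since otherwise some $f\in\mathcal P_{2m}^1$ would vanish at every $\lambda_j$. Let $w_j$ be a unit left eigenvector of $A$ for $\lambda_j$, and define the scale-invariant function
$$\Phi(x)=\sum_ju_j\log|w_j^Hx|-\log\|x\| .$$
It attains a finite maximum $\Phi_*$. For $c\ge0$, the set $X_c$ of unit vectors with $\Phi\ge\Phi_*-c$ is compact.

If $x\in X_0$, then differentiating $\Phi(x+tA^ix)$ at $t=0$ in every complex direction gives $x^HA^ix=\sum u_j\lambda_j^i=0$ for $1\le i\le2m$. So every vector in $X_0$ stagnates.

On $X_1$ the numbers $|w_j^Hx|$ are bounded away from zero. Since $J>m$, the vectors $Ax,\dots,A^mx$ are independent there, and the polynomial $1-q_x$ of one cycle depends continuously on $x$. Put $a(x)=\|q_x(A)x\|$. Then $a=0$ on $X_0$, so $\max_{X_c}a\to0$ as $c\to0$. Also $|q_x(\lambda_j)|\,|w_j^Hx|\le a(x)$, so $q_x(\lambda_j)=O(a(x))$ uniformly on $X_1$.

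Let $x'=x-q_x(A)x$. Then $\|x'\|^2=1-a^2$, so $-\log\|x'\|\ge a^2/2$. By (5.2), applied to $q_x$ and $q_x^2$, the terms of first and second order vanish in the expansion of $\sum u_j\log|1-q_x(\lambda_j)|$. Hence, for sufficiently small $c>0$ and all $x\in X_c$,
$$\Phi(x')-\Phi(x)=-\log\|x'\|+O(a^3)\ge-\tfrac12\log\|x'\|\ge0 .$$
If $b\in X_c$, the normalized residuals therefore remain in $X_c$. Summing over the cycles gives $-\frac12\log\|r_k\|\le c$, so $s_m\ge e^{-2c}$. The set $X_c$ has nonempty interior in the sphere. □

The hypothesis cannot in general be weakened to $m$ steps. The matrix $\mathrm{diag}(1,-1)$ stagnates for one step. However, each cycle of GMRES(1) reduces the residual by the same factor $2|b_1b_2|$, so the method converges unless $|b_1|=|b_2|$.

## 6. Conclusions

Restarting cannot get past a plateau of full GMRES that lasts for a sufficiently large multiple of $m(\kappa^2+\cdots+\kappa^{2m})$ steps, where the multiple depends only on the height of the plateau. This holds for each right-hand side separately and in every dimension. It follows that, for bounded $m$ and $\kappa$, prolonged stagnation of a single right-hand side makes GMRES($m$) fail for most right-hand sides. Stagnation of a normal matrix for $2m$ steps forces failure on an open set for every matrix with the same eigenvalues.

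The length of the plateau is optimal up to an absolute constant for $\kappa=1$ and for $\kappa\ge3$. We have not determined its exact order when $\kappa\to1$ with $\kappa^m\to\infty$, and we do not know whether the factor $T^2\log(4\kappa)$ in Theorem 5.1 can be reduced to $T$.
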